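# The Exact Price of Undetected Causative Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $m$ sensors collects $n$ snapshots in order to estimate a parameter. A causative attacker changes the distribution of up to $K\sim\epsilon m$ sensors, where $\epsilon\in(0,1)$ may exceed one half. Sihag and Tajer posed the problem of trading attack detection against estimation quality, and treated it when the attack is drawn from a known list. This paper determines the tradeoff in closed form when nothing is known about the attack. For Gaussian sensors, we allow the compromised sensors to follow any joint distribution, which may depend on the parameter and on the current readings of all other sensors. When $n$ is polynomially related to $m$, the smallest factor by which an undetected attack inflates the mean squared error has order $\sqrt m+m/n$. For $n\gg m^{1/4}$ we find its exact asymptotic value as a function of the false alarm and miss probabilities, and attain it in polynomial time. The formula shows that collusion becomes worthless at an explicit number of snapshots, proportional to $\sqrt m$. For sensors that are attacked independently, we find the exact tradeoff in every regular parametric model and for every $n\ge2$, and show that it does not depend on the model.

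## 1 Introduction

### 1.1 Motivation

A causative attack makes the statistical model held by an estimator differ from the one that generates its data. The statistician can respond by raising an alarm, but no detector catches every attack. The basic question is how much harm an attack can do while keeping a given chance of going unnoticed.

Sihag and Tajer [1] framed this as a tradeoff among a false alarm rate $\alpha$, a miss rate $\beta$, and an estimation degradation factor $q$. They noted that the compromised model could be any kernel. Their analysis assigns one known alternative to each set of compromised sensors, and their tradeoff is computed by a search over exponentially many Lagrange multipliers. A real attacker need not use a listed alternative. It is not evident that detection has any value once the list is removed.

### 1.2 Overview and Contributions

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set $z_t\triangleq\Phi^{-1}(1-t)$.

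***Unrestricted attacks:*** For Gaussian sensors and $n\gg m^{1/4}$, Theorem 1 shows that the optimal degradation factor against all causative attacks is asymptotic to

$$
Q(\alpha,\beta)\triangleq\frac{K}{m-K}\,\max_{\beta\le b\le1-\alpha}\left\{\sqrt{2m}\,(z_\alpha+z_b)+\frac{2K}{n}\log\frac b\beta\right\}. \tag{1}
$$

The first term arises because an attacker who biases the estimate must make some sensors persistently disagree with others. This creates a positive correlation between snapshots, which can be tested.

The second term is the value of collusion. The compromised sensors can read from a shared table at a randomly chosen position. Until a position repeats, this creates a negative correlation that masks the positive one. Our main work is to prove that no other strategy does better.

***Independent attacks:*** Suppose that each compromised sensor follows its own arbitrary distribution, independently of the others. Theorem 4 shows that in every regular model the optimal factor is asymptotic to

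$$
\frac{K}{m-K}\sqrt{\frac{2mn}{n-1}}\;(z_\alpha+z_\beta). \tag{2}
$$

Neither optimal rule searches over sets of sensors, and neither needs an honest majority.

### 1.3 Related Studies

The interplay of detection and estimation under attack is studied for two sensors in [2], for Kalman filtering in [3], and for known alternatives in [1]. Qiao and Valiant [4] allow the records of bad sources to be arbitrary. Their optimal error $\epsilon/\sqrt n$ corresponds to $q\asymp m$.

Two studies treat Gaussian observations whose means are shifted, which is a special independent attack. Without alarms, the minimax rate of Kotekal and Gao [5] corresponds to $q\asymp m/\log m$ for $\epsilon<1/2$. The closest work to ours is by Wang, Chai, and Gao [6]. They show that confidence intervals valid under a constant minority of mean shifts have optimal length of order $m^{-1/4}$ on clean data. This anticipates the order $\sqrt m$ of (2) for that attack class. It does not give the tradeoff curve, and it does not cover arbitrary attack distributions, general models, or collusion.

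Several of our tools are classical. The main statistic is an overdispersion statistic [7], in the U-statistic form of [8]. The table attack rests on the comparison of sampling with and without replacement [9], which was applied to statistical adversaries in [10]. Lower bounds by Hermite moment matching appear in [11] and [6].

## 2 Data Model and Definitions

### 2.1 Attack Model

The data are $n$ rows $Y_1,\dots,Y_n\in\mathcal Y^m$, with one coordinate per sensor. In the absence of an attack, all $mn$ entries are i.i.d. with density $f(\cdot\mid x)$, where $x\in\mathcal X\subseteq\mathbb R^p$ is unknown. We estimate the first coordinate $x^{(1)}$.

**Definition 1 (Causative attack).** A *pure attack* at $x$ consists of a set $S\subseteq\{1,\dots,m\}$ with $|S|\le K$ and a distribution $\mu$ on $\mathcal Y^m$ under which the coordinates outside $S$ are i.i.d. from $f(\cdot\mid x)$. The rows are then i.i.d. from $\mu$. An *attack* is a random choice of a pure attack, made before the data are drawn. It is *independent* if $\mu$ is always a product measure.

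The attacker knows $x$ and the decision rule. The definition allows the compromised sensors to coordinate, and to react to the honest entries of the current row.

### 2.2 Decision Cost Functions

A rule, possibly randomized, outputs an estimate $\hat X$ and a decision $\mathsf D\in\{\mathsf H_0,\mathsf H_1\}$, where $\mathsf H_1$ is an alarm. Write $\mathcal N\triangleq\{\mathsf D=\mathsf H_0\}$. The false alarm rate $\mathsf P_{\sf fa}$ is the supremum over $x$ of the alarm probability without an attack. Unlike [1], we do not ask for $S$ to be isolated, since a compromised sensor may copy the nominal distribution.

Let $I(x)$ be the Fisher information, and let $\sigma^2(x)\triangleq[I(x)^{-1}]_{11}$. We measure squared error in units of the attack-free Cramér–Rao bound:

$$
\mathsf C\triangleq mn\,(\hat X-x^{(1)})^2/\sigma^2(x).
$$

## 3 Secure Parameter Estimation

**Definition 2 (Degradation factor).** The degradation factor of a rule at level $\beta$ is

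$$
q\triangleq\sup\ \mathbb E[\mathsf C\mid E],
$$

where the supremum is over all $x$, all attacks, and all events $E\subseteq\mathcal N$ with $\mathbb P(E)\ge\beta$. We write $q^*(\alpha,\beta)$ for the infimum of $q$ over rules with $\mathsf P_{\sf fa}\le\alpha$. When only independent attacks are allowed, we write $q^*_{\rm ind}(\alpha,\beta)$.

This is a worst-case counterpart of $(q,\alpha,\beta)$-security in [1], and it charges the rule for the attacks that it misses. The choice $E=\mathcal N$ gives the cost conditional on the decision. Subevents are included so that a rule cannot dilute its cost by staying silent on attacks that are obvious and easily corrected. The definition implies that under every attack

$$
\mathbb P(\text{no alarm and }\mathsf C>q)\le\beta.
$$

Throughout, $\alpha,\beta>0$ are fixed with $\alpha+\beta<1$, $m\to\infty$, and $K/m\to\epsilon\in(0,1)$. The *Gaussian network* has $f(\cdot\mid x)=N(x,1)$ and $\mathcal X=\mathbb R$.

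**Theorem 1 (Optimal tradeoff).** In the Gaussian network, suppose that $m^c\le n\le m^{1/c}$ for a constant $c>0$. Then

$$
q^*(\alpha,\beta)\asymp\sqrt m+\frac mn .
$$

If also $n/m^{1/4}\to\infty$, then $q^*(\alpha,\beta)=(1+o(1))\,Q(\alpha,\beta)$.

The theorem follows from the matching bounds in Section 4.

**Corollary 1 (When collusion helps).** The maximum in (1) is attained at $b=\beta$, so that the collusion term vanishes, if and only if

$$
n\ \ge\ n_{\rm c}\triangleq K\sqrt{\frac2m}\;\frac{\phi(z_\beta)}{\beta}.
$$

*Proof.* The objective is concave in $y=\Phi^{-1}(b)$, with derivative $-\sqrt{2m}+(2K/n)\phi(y)/\Phi(y)$. ∎

**Remark 1 (Data injection).** Alarms give no such protection against an attacker who chooses $K$ sensors after seeing their records and then rewrites those records. At $x=\pm\epsilon/\sqrt n$, the law of one record is within total variation $\epsilon/\sqrt{2\pi}$ of its law at $x=0$. A maximal coupling therefore produces clean data for $x=0$, and it stays within budget with probability tending to one. Hence $q\ge(1-o(1))\epsilon^2m$ for this attacker.

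## 4 Secure Parameter Estimation: Optimal Decision Rules

This section uses the assumptions of the first part of Theorem 1. Put $\Delta\triangleq\sqrt{2m}+2K/n$. By passing to subsequences, we may assume that $\sqrt{2m}/\Delta\to A\in[0,1]$. Set $B\triangleq1-A$ and

$$
V\triangleq\max_{\beta\le b\le1-\alpha}\{A(z_\alpha+z_b)+B\log(b/\beta)\}>0, \tag{3}
$$

so that $Q/\Delta\to\frac{\epsilon}{1-\epsilon}V$.

The rule uses a threshold $z$, and its guarantee involves a slack $\eta$:

- If $A>0$, let $z^\circ$ solve $\Phi(z^\circ)/\phi(z^\circ)=B/A$, with $z^\circ=-\infty$ when $B=0$. Take $z=\max\{z_\alpha,z^\circ\}$ and $\eta=0$.
- If $A=0$, take any fixed $z\ge z_\alpha$ and put $\eta=-\log\Phi(z)$.

In both cases let $\varrho\triangleq(1-\alpha)/\Phi(z)$.

Let $L\triangleq\lceil\log^2m\rceil$. For a row $y\in\mathbb R^m$, write $\bar y$ for the mean of its entries, and set $y^\circ\triangleq y-\bar y\mathbf 1$ and $\rho(y,y')\triangleq\langle y^\circ,y'^\circ\rangle$. Two rows $y,y'$ *conflict* if

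$$
\max\{\|y^\circ\|^2,\|y'^\circ\|^2\}>m+L\sqrt m,\quad\text{or}\quad|\rho(y,y')|>L\sqrt m,\quad\text{or}\quad|\bar y-\bar y'|>L/\sqrt m .
$$

**Algorithm 1.** Let $\hat X$ be the mean of all $mn$ entries, and let $\rho_{rs}\triangleq\rho(Y_r,Y_s)$. Raise an alarm if any of the following occurs. Averages are over distinct indices.

1. Two of the rows conflict.
2. $\max_r|\sum_{s\ne r}\rho_{rs}|>L\sqrt{mn}$.
3. The average of $\rho_{rs}^2/m$ differs from $1$ by more than $L^{-12}$, or the average of $\rho_{rs}\rho_{st}\rho_{tu}\rho_{ur}/m^2$ exceeds $L^{-12}$.
4. $W\triangleq\frac1n\sum_{r\ne s}\rho_{rs}>z\sqrt{2m}$.
5. An independent coin with probability $1-\varrho$ of heads shows heads.

Test 4 measures the disagreement among sensors. Tests 2 and 3 prevent the attacker from altering the fluctuations of $W$, and Test 1 makes it risky to lower the mean of $W$. The algorithm takes $O(mn^2+n^3)$ operations and does not depend on $\beta$.

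**Theorem 2 (Achievability).** Algorithm 1 satisfies $\mathsf P_{\sf fa}\to\alpha$ and $\limsup q/\Delta\le\frac{\epsilon}{1-\epsilon}(V+\eta)$.

*Proof.* See Appendix A. ∎

**Theorem 3 (Converse).** We have $\liminf q^*/\Delta>0$. If $n/m^{1/4}\to\infty$, then $\liminf q^*/\Delta\ge\frac{\epsilon}{1-\epsilon}V$.

*Proof.* See Appendix B. ∎

To deduce Theorem 1, run Algorithm 1 at a level $\alpha'<\alpha$ and let $\alpha'\uparrow\alpha$. When $A=0$, also let $z\to\infty$.

## 5 Secure Parameter Estimation in General Models

We call a model *regular* if it satisfies the following two conditions.

- **(R1)** $\mathcal X$ is compact and convex, with nonempty interior. The densities are positive, and distinct parameters give distinct distributions. The map $x\mapsto\sqrt{f(\cdot\mid x)}$ is continuously differentiable into $L^2$ on a neighborhood of $\mathcal X$, and $I(x)$ is nonsingular.
- **(R2)** At some interior point $x_0$, the map $x\mapsto f(\cdot\mid x)/f(\cdot\mid x_0)$ is differentiable into $L^4(f(\cdot\mid x_0))$.

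Examples include minimal exponential families on compact convex sets interior to the natural parameter space, and smooth identifiable models with positive probabilities and nonsingular information on a finite alphabet.

**Theorem 4 (Independent attacks).** In every regular model, and for every sequence $n\ge2$,

$$
q^*_{\rm ind}(\alpha,\beta)=(1+o(1))\,\frac{K}{m-K}\sqrt{\frac{2mn}{n-1}}\;(z_\alpha+z_\beta).
$$

*Proof.* See Appendix C. ∎

Thus two snapshots already bring the degradation factor within a factor $\sqrt2$ of its value for large $n$.

## 6 Case Study: A Gaussian Sensor Network

Take $m=10^6$, $\epsilon=0.2$, and $\alpha=\beta=0.05$, so that $n_{\rm c}\approx583$. The table gives rounded values of the asymptotic formulas. They are not simulation results.

| Attacker | $n=100$ | $n=300$ | $n=1000$ |
|---|---|---|---|
| Independent causative, (2) | 1170 | 1170 | 1160 |
| Unrestricted causative, (1) | 3060 | 1370 | 1160 |
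| Data injection, lower bound in Remark 1 | 40000 | 40000 | 40000 |

## 7 Conclusion

Detection remains effective against causative attacks of completely unknown form, even when most sensors are compromised. The optimal tradeoff is explicit, and so is the number of snapshots at which collusion stops paying.

The results are asymptotic and concern identical sensors. The logarithmic thresholds in Algorithm 1 were chosen for the proof and are not tuned for practical sizes. The exact constant for $n=O(m^{1/4})$ remains open, as does the tradeoff for colluding attacks outside the Gaussian model.

## Appendix A: Proof of Theorem 2

Here $C$ and $c_1$ denote positive constants that do not depend on the attack. We use three standard results.

- **Hoeffding's inequality [12].** A U-statistic $U$ of order $k$, with kernel bounded in absolute value by $M$, satisfies $\mathbb P(|U-\mathbb EU|\ge t)\le2\exp(-\lfloor n/k\rfloor t^2/(2M^2))$.
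- **Poisson approximation [13].** Let $X=\sum_aI_a$, where each indicator $I_a$ is independent of the family of indicators outside a neighborhood $N_a\ni a$. Then
$$|\mathbb P(X=0)-e^{-\mathbb EX}|\le\sum_a\sum_{b\in N_a}\mathbb EI_a\,\mathbb EI_b+\sum_a\sum_{b\in N_a\setminus\{a\}}\mathbb E[I_aI_b].$$
- **Hall's theorem [14, Theorem 1].** Let $h=h_n$ be a symmetric kernel with $\mathbb E[h(Y_1,Y_2)\mid Y_1]=0$, and let $\mathcal H$ be its integral operator. If $(\operatorname{tr}\mathcal H^4+n^{-1}\mathbb Eh^4)/(\mathbb Eh^2)^2\to0$, then $\frac1n\sum_{r\ne s}h(Y_r,Y_s)/\sqrt{2\mathbb Eh^2}$ converges in law to $N(0,1)$.

### A.1 Two Lemmas

**Lemma 1.** Let $Z\sim N(0,1)$. There is $\gamma>0$ such that, whenever $\tau\ge0$, $\omega\in\mathbb R$, and $0\le w\le\varrho e^{-\tau}\,\mathbb P(\omega+AZ\le Az)$,

$$
(\omega+B\tau)\,w\le(V+\eta)\,w+\gamma(\beta-w).
$$

*Proof.* Since $w\log(\beta/w)\le\beta-w$, it suffices to show that $\omega+B\tau\le V+\eta+\gamma\log(\beta/w)$ for $w>0$.

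If $A=0$, then $\omega\le0$ and $\tau\le\log(\varrho/w)$, so $\gamma=1$ works.

If $A>0$, put $y=z-\omega/A$, $y_0=\max\{z^\circ,-z_\beta\}$, and $\gamma=A\Phi(y_0)/\phi(y_0)$. Concavity of $\log\Phi$ gives both $\gamma\ge B$ and $A(y_0-y)\le\gamma\log(\Phi(y_0)/\Phi(y))$. Also $B\tau\le\gamma\log(\varrho\Phi(y)/w)$. Adding these bounds,

$$
\omega+B\tau\le A(z-y_0)+\gamma\log\frac{\varrho\Phi(y_0)}\beta+\gamma\log\frac\beta w .
$$

The sum of the first two terms on the right is the objective of (3) at one of three points: $b=\beta$ if $z^\circ\le-z_\beta$, $b=\Phi(z^\circ)$ if $-z_\beta<z^\circ\le z_\alpha$, and $b=1-\alpha$ otherwise. It is therefore at most $V$. ∎

**Lemma 2.** Suppose that $n$ i.i.d. rows from $\mu$ contain no conflicting pair with probability at least $e^{-L}$. Then there is a set $G$ with $\mu(G^c)=O(L^7/n)$ for which $\nu\triangleq\mu(\cdot\mid G)$ has the following property. If $d(y)$ is the $\nu$-measure of the rows that conflict with $y$, then

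$$
\bar d\triangleq\mathbb E_\nu d=O(L^2/n^2),\qquad\sup_{y\in G}d(y)=O(L^{-5}/n). \tag{4}
$$

*Proof.* Let $G_1$ consist of the rows that conflict with a set of $\mu$-measure at most $5L/n$. In a sample without conflicts, either the first half avoids $G_1^c$, or it contains a row of $G_1^c$ whose conflict set is avoided by the second half. If $\mu(G_1^c)>5L/n$, this has probability at most $2(1-5L/n)^{\lfloor n/2\rfloor}<e^{-L}$. Hence $\mu(G_1^c)\le5L/n$.

Let $p_1$ be the $\mu\otimes\mu$ measure of the conflicting pairs in $G_1\times G_1$. Form $L$ disjoint groups of $g=\lfloor n/L\rfloor$ rows. The number of such pairs in one group has mean $M=\binom g2p_1$ and variance at most $M(1+2g\cdot5L/n)\le11M$. By Chebyshev's inequality and independence of the groups, $e^{-L}\le(11/M)^L$. Hence $p_1=O(L^2/n^2)$.

Finally, remove from $G_1$ the rows that conflict with a subset of $G_1$ of measure greater than $L^{-5}/n$. By Markov's inequality, this removes measure $O(L^7/n)$. ∎

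### A.2 The Main Argument

Define $k(y,y')\triangleq\rho(y,y')$ if $y$ and $y'$ do not conflict, and $k(y,y')\triangleq0$ otherwise. Then $|k|\le L\sqrt m$.

If Test 1 is silent, the averages in Test 3 equal the corresponding averages formed from $k$. Under any row distribution, Hoeffding's inequality puts the latter within $L^{-12}/2$ of their means, except with probability

$$
4\exp(-c_1nL^{-32})=o(e^{-L}). \tag{5}
$$

**Step 1: False alarms.** Without an attack, the $Y_r^\circ$ are independent standard Gaussian vectors in dimension $m-1$. By Gaussian and chi-squared tail bounds, Tests 1 and 2 fire with probability $O(n^2e^{-c_1L^2})$.

Both $\mathbb E\rho_{12}^2$ and $\mathbb E\rho_{12}\rho_{23}\rho_{34}\rho_{41}$ equal $m-1$, and replacing $\rho$ by $k$ changes them by $o(1)$. By (5), Test 3 fires with vanishing probability.

Finally, $W$ is a sum of $m-1$ i.i.d. centered terms with variance $2(n-1)/n$ and bounded fourth moment. Thus $\mathbb P(\mathcal N)\to\varrho\Phi(z)=1-\alpha$. None of these probabilities depends on $x$.

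**Step 2: Reduction to pure attacks.** We will show that, uniformly over $x$, pure attacks, and events $E\subseteq\mathcal N$,

$$
\frac{m-K}{K\Delta}\,\mathbb E[\mathsf C\,1_E]\le(V+\eta)\,w+\gamma(\beta-w)+o(1),\qquad w\triangleq\mathbb P(E). \tag{6}
$$

By averaging, (6) then holds for all attacks. Dividing by $w\ge\beta$ proves the theorem.

Fix a sequence of pure attacks and events. It suffices to prove (6) along a subsequence. Enlarge $S$ so that $|S|=K$.

For $y\in\mathbb R^m$, let $H(y)$ be the mean of the entries outside $S$. Applying the Cauchy–Schwarz inequality to $y^\circ$ and the centered indicator of $S^c$ gives

$$
(H(y)-\bar y)^2\le\frac{K}{m(m-K)}\,\|y^\circ\|^2 . \tag{7}
$$

On $\mathcal N$, the estimate is therefore within $O(1)$ of the mean of all honest entries. Consequently, any subevent of $\mathcal N$ with probability at most $e^{-L}$ contributes $O(mne^{-L})+O(1)=O(1)$ to $\mathbb E[\mathsf C1_E]$. In particular, (6) holds if $\mathbb P(\mathcal N)<e^{-L}$. From now on, assume $\mathbb P(\mathcal N)\ge e^{-L}$.

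**Step 3: Masking requires conflicts.** Write $y^\circ=\xi+\zeta$, where $\xi$ is the orthogonal projection of $y^\circ$ onto the vectors that vanish on $S$ and sum to zero. Under $\mu$, the vector $\xi$ is standard Gaussian in dimension $m-K-1$, whatever the attacker does.

Take $G$ from Lemma 2, and delete from it the rows with $\|\xi\|^2<m-K-L\sqrt m$. These have measure $O(e^{-c_1L^2})$, so the conclusions of the lemma persist. A row with $\|y^\circ\|^2>m+L\sqrt m$ conflicts with every row and so lies outside $G$. Hence on $G$ we have $|\rho|\le2m$ and $\|\zeta\|^2\le K+2L\sqrt m$.

Define

$$
v\triangleq\mathbb E_\nu y^\circ,\qquad u\triangleq\frac{n\|v\|^2}\Delta,\qquad\omega\triangleq\frac{n\,\mathbb E_{\nu\otimes\nu}k}\Delta,\qquad\tau\triangleq\frac{n^2\bar d}2=O(L^2).
$$

For two independent rows from $\nu$, we have $\langle\xi,\xi'\rangle\le L\sqrt m$ except with probability $O(e^{-c_1L^2})$, since $\nu\le2\mu$. Outside that exceptional event, $\rho\le K+3L\sqrt m$. Since $\|v\|^2=\mathbb E_{\nu\otimes\nu}\rho$, it follows that

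$$
\|v\|^2\le\mathbb E_{\nu\otimes\nu}k+(K+3L\sqrt m)\,\bar d+O(me^{-c_1L^2}).
$$

Multiplying by $n/\Delta$ gives

$$
0\le u\le\omega+\frac{2K}{n\Delta}\,\tau+o(1). \tag{8}
$$

**Step 4: The estimation error.** Let $R\triangleq\{r:Y_r\in G\}$. By the Chernoff bound, $|R|\ge n-L^8$ except with probability at most $e^{-L}$. Step 2 covers the exceptional event.

Put $x_\nu\triangleq\mathbb E_\nu\bar y$. By (4), for any two rows of $G$ there is a row that conflicts with neither. Hence $|\bar y-x_\nu|\le2L/\sqrt m$ on $G$. On $\mathcal N\cap\{|R|\ge n-L^8\}$, every row then satisfies $|\bar Y_r-x_\nu|\le3L/\sqrt m$, and so

$$
\hat X-x_\nu=\frac1n\sum_{r=1}^n(\bar Y_r-x_\nu)1\{Y_r\in G\}+O\!\left(\frac{L^9}{n\sqrt m}\right).
$$

The summands are i.i.d. and centered. The right side therefore has second moment $O(L^2/(mn))$.

Under $\mu$ we have $H\sim N(x,1/(m-K))$. The Cauchy–Schwarz inequality gives $(\mathbb E_\nu H-x)^2=O(\mu(G^c)/m)=O(L^7/(mn))$. Applying (7) to the vector $\mathbb E_\nu y$ gives $mn(\mathbb E_\nu H-x_\nu)^2\le K\Delta u/(m-K)$. By the triangle inequality in $L^2$,

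$$
\left(\frac{m-K}{K\Delta}\,\mathbb E[\mathsf C1_E]\right)^{1/2}\le\sqrt{uw}+o(1). \tag{9}
$$

**Step 5: Fluctuations of $W$.** Let $\mathcal K$, $\mathcal P$, and $\mathcal B$ be the integral operators on $L^2(\nu)$ with kernels $k$, $\rho$, and $\rho-k$. The operator $\mathcal P$ is positive semidefinite, and $\langle1,\mathcal P1\rangle=\|v\|^2$.

Because $\mathbb P(\mathcal N)\ge e^{-L}$, (5) forces the $\mu$-means of the two truncated averages to satisfy the conditions of Test 3 with tolerance $2L^{-12}$. Replacing $\mu$ by $\nu$ changes those means by $O(L^{11}/n)$. Hence

$$
\mathbb E_{\nu\otimes\nu}k^2=(1+o(1))m,\qquad\operatorname{tr}\mathcal K^4=O(m^2L^{-12}). \tag{10}
$$

By (4) and the Schur test, $\|\mathcal B\|\le2m\sup_Gd=O(\Delta L^{-5})$. Together with (10), this gives $\|\mathcal P\|=O(\Delta L^{-3})$. Therefore

$$
n\|\mathcal P1\|^2\le n\|\mathcal P\|\,\|v\|^2=O(\Delta^2L^{-3}u),\qquad
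n\|\mathcal B1\|^2\le4nm^2\,\bar d\,\sup_Gd=O(\Delta^2L^{-3}).
$$

Using (8) and $\tau=O(L^2)$, we obtain

$$
n\|\mathcal K1\|^2\le C\Delta^2(1+\omega_+)/L . \tag{11}
$$

Now condition on $R$, with $|R|\ge n-L^8$. The rows indexed by $R$ are i.i.d. from $\nu$, and all estimates below are uniform in $R$. Put

$$
W'\triangleq\frac1n\sum_{r\ne s\in R}k(Y_r,Y_s).
$$

On $\mathcal N$, Tests 1 and 2 give $|W-W'|\le(2L^9\sqrt{mn}+L^{17}\sqrt m)/n=o(\sqrt m)$. The Hoeffding decomposition reads

$$
W'=(1+o(1))\,\omega\Delta+W_1+W_2, \tag{12}
$$

where $W_1$ is the linear part and $W_2$ is the degenerate part. By (10) and (11),

$$
\mathbb EW_1^2\le4n\|\mathcal K1\|^2\le C\Delta^2(1+\omega_+)/L,\qquad\mathbb EW_2^2\le3m. \tag{13}
$$

Let $F$ be the indicator that no two rows indexed by $R$ conflict. In the Poisson approximation, take the neighborhood of a pair to be the pairs that intersect it. The error is at most $n^3\bar d^2+n^3\bar d\sup_Gd$, so

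$$
\mathbb EF=e^{-\tau}+O(L^{-3}). \tag{14}
$$

**Step 6: Large attacks are caught.** Pass to a subsequence along which $w$, $\tau$, and $\omega$ converge in the extended reals.

If $\tau\to\infty$, then (14) and $\tau=O(L^2)$ give $\tau\,\mathbb P(\mathcal N)\to0$.

If $\omega\to+\infty$, then Test 4, (12), (13), and Chebyshev's inequality give

$$
\mathbb P(\mathcal N)\le C\omega^{-2}+C(L\omega)^{-1}+e^{-L}.
$$

Since $\omega\le nL$, we get $\omega\,\mathbb P(\mathcal N)\to0$.

In either case $w\to0$ and, by (8), $uw\to0$. Then (9) proves (6).

**Step 7: Small attacks.** In the remaining case, $\tau$ and $\omega$ have finite limits, since (8) bounds $\omega$ from below. Denote the limits of $w,\tau,\omega$ by the same letters. We claim that

$$
w\le\varrho e^{-\tau}\,\mathbb P(\omega+AZ\le Az). \tag{15}
$$

If $A=0$, then $W'/\Delta\to\omega$ in probability, while $z\sqrt{2m}/\Delta\to0$. The claim follows from (14) and the independence of the coin.

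Suppose $A>0$, so that $\Delta\asymp\sqrt m$. The kernel $h$ of $W_2$ satisfies $|h|\le4L\sqrt m$. By (10) and (11), $\mathbb Eh^2=(1+o(1))m$. Its operator is the compression of $\mathcal K$ to the mean-zero functions, so $\operatorname{tr}\mathcal H^4\le\operatorname{tr}\mathcal K^4=o(m^2)$. By Hall's theorem, $W_2/\sqrt{2m}$ converges in law to $N(0,1)$.

It remains to show that $W_2$ and $F$ are asymptotically independent. Let $\Gamma$ be a fixed bounded Lipschitz function of $W_2/\sqrt m$. Relabel $R$ as $1,\dots,|R|$ and take an independent copy of these rows. Let $\mathbf Y^{(r)}$ use the copy in position $r$, and let $\mathbf Y^{[r]}$ use it in positions $1,\dots,r$. Telescoping, and then exchanging row $r$ with its copy, gives the covariance identity (see [15])

$$
\operatorname{Cov}(F,\Gamma)=\frac12\sum_r\mathbb E\Big[\big(F(\mathbf Y)-F(\mathbf Y^{(r)})\big)\big(\Gamma(\mathbf Y^{[r-1]})-\Gamma(\mathbf Y^{[r]})\big)\Big].
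$$

The first factor is nonzero with probability at most $2n\bar d=O(1/n)$. Given row $r$ and its copy, the change in $W_2$ is $2/n$ times a sum of independent centered terms bounded by $8L\sqrt m$. By Hoeffding's inequality, the second factor is $O(L^2/\sqrt n)$ except with probability $O(e^{-c_1L^2})$. Thus the covariance tends to zero.

With (12)–(14), this proves (15). Finally, (8), (9), and Lemma 1 give (6). ∎

## Appendix B: Proof of Theorem 3

The following lemma is also used in Appendix C. The *record* of a sensor is the list of its $n$ entries.

**Lemma 3.** Let $\mathbb P_0$ be the attack-free law at some parameter, and fix $\lambda,\tau\ge0$ with $e^{-\tau}\Phi(z_\alpha-\lambda)>\beta$. Let $\Lambda_\pm$ be likelihood ratios for one record, of the form

$$
\Lambda_\pm=1+\lambda\chi/\sqrt m+\mathcal R_\pm,
$$

where $\mathbb E_0\chi=0$, $\mathbb E_0\chi^2=1$, $\mathbb E_0\chi^4=O(1)$, and $m\,\mathbb E_0\mathcal R_\pm^2\to0$. Let $\mathcal L_\pm$ be their products over the sensors.

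Suppose there are attacks at $x_\pm$ and events $F_\pm$ such that the law of the data restricted to $F_\pm$ is within $o(1)$ of $e^{-\tau}\mathcal L_\pm\,d\mathbb P_0$ in total variation. Then every rule with $\mathsf P_{\sf fa}\le\alpha$ has $\mathbb P(\mathcal N\cap F_\pm)\ge\beta$ for large $m$, and

$$
\max_\pm\ \mathbb E\big[(\hat X-x_\pm^{(1)})^2\mid\mathcal N\cap F_\pm\big]\ge(1-o(1))\,\big(x_+^{(1)}-x_-^{(1)}\big)^2/4 .
$$

*Proof.* Under $\mathbb P_0$, the $m$ variables $\Lambda_\pm-1$ have maximum absolute value $o_P(1)$, and their squares sum to $\lambda^2+o_P(1)$. Hence

$$
\log\mathcal L_\pm=\lambda Z_m-\lambda^2/2+o_P(1),
$$

where $Z_m=m^{-1/2}\sum_l\chi_l$ is asymptotically standard normal. The second moments of $\mathcal L_\pm$ are bounded, so $\mathbb E_0|\mathcal L_+-\mathcal L_-|\to0$.

With $a=\exp(\lambda z_\alpha-\lambda^2/2)$, we have

$$
\mathbb E_0[\mathcal L_\pm1_{\mathcal N}]\ge a(1-\alpha)-\mathbb E_0(a-\mathcal L_\pm)_+\longrightarrow\Phi(z_\alpha-\lambda).
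$$

This proves the first claim. It also shows that the two conditional laws of $\hat X$ are within $o(1)$ in total variation. Integrating the inequality $(\hat X-x_+^{(1)})^2+(\hat X-x_-^{(1)})^2\ge(x_+^{(1)}-x_-^{(1)})^2/2$ against their common part proves the second claim. ∎

**The table attack.** Fix $\epsilon'\in(0,\epsilon)$ and $\beta'\in(\beta,1-\alpha)$, and put $\kappa\triangleq(1-\epsilon')/\epsilon'$. The attack is specified by $\tau\ge0$, $s>0$, and a bounded random variable $U$. We describe it at $x_+=s/\sqrt n$. The attack at $x_-=-x_+$ is its mirror image, and $\mathbb P_0$ is the attack-free law at $0$.

Compromise each sensor independently with probability $\epsilon'$. If more than $K$ are chosen, an event of vanishing probability, abandon the attack.

Suppose $\tau>0$, and let $N=\lceil n^2/(2\tau)\rceil$ and $t=n/N$. Each compromised sensor prepares a table. It draws $N$ standard normal variables, subtracts their mean, and adds its own independent copy of $U/\sqrt n$ to all of them. At each time, one uniform position in $\{1,\dots,N\}$ is drawn, and every compromised sensor reports its entry at that position. Given the tables, the rows are i.i.d., so this is an attack in the sense of Definition 1.

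If $\tau=0$, set $t=0$ and let each compromised sensor report i.i.d. $N(U/\sqrt n,1)$ entries.

Let $F_\pm$ be the event that the attack is not abandoned and no position repeats. Its probability tends to $e^{-\tau}$. Ignoring abandonment and conditioning on distinct positions, the $m$ records are i.i.d. The component of a record orthogonal to $\mathbf 1$ is standard Gaussian, and it is independent of the record's mean. That mean, multiplied by $\sqrt n$, has law

$$
(1-\epsilon')\,N(s,1)+\epsilon'\,\mathbb E\,N(U,1-t).
$$

Let $\mathrm{He}_j$ be the monic Hermite polynomials. The likelihood ratio of this law to $N(0,1)$ is $\sum_jc_j\mathrm{He}_j/j!$, where

$$
c_j=(1-\epsilon')s^j+\epsilon'\,\mathbb E(U+i\sqrt t\,g)^j,\qquad g\sim N(0,1).
$$

Suppose that $s,|U|,\sqrt t\le h/2$ for some $h\le1$. Replacing $(s,U,t)$ by $(s/h,U/h,t/h^2)$ divides $c_j$ by $h^j$ and yields a likelihood ratio with bounded second moment. Hence

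$$
\sum_{j>J}c_j^2/j!=O(h^{2J+2}). \tag{16}
$$

Whenever Lemma 3 applies, it gives $q^*\ge(1-o(1))\,ms^2$.

**Case $A>0$.** Here $1/n=O(m^{-1/2})$. For $b\in[\beta',1-\alpha]$, choose

$$
\lambda=z_\alpha+z_b,\qquad\tau=\log(b/\beta'),\qquad U=-\kappa s,\qquad\kappa s^2=\lambda\sqrt{2/m}+\epsilon't .
$$

Then $c_1=0$ and $c_2=\kappa s^2-\epsilon't=\lambda\sqrt{2/m}$. By (16) with $h^2=O(m^{-1/2})$, the terms with $j\ge3$ have squared norm $O(m^{-3/2})$. Since $e^{-\tau}\Phi(z_\alpha-\lambda)=\beta'$, Lemma 3 applies with $\chi=\mathrm{He}_2/\sqrt2$. It gives

$$
q^*\ge\frac{1-o(1)}\kappa\left(\lambda\sqrt{2m}+\frac{2\epsilon'm\tau}n\right).
$$

Maximizing over $b$, and then letting $\epsilon'\uparrow\epsilon$ and $\beta'\downarrow\beta$, proves the theorem in this case.

**Case $A=0$.** Take $\lambda=0$, $\tau=\log((1-\alpha)/\beta')$, $s=\theta\sqrt t$, and $U=\sqrt t\,Z'$. Here $\theta>0$ is a constant, and $Z'$ is a fixed bounded random variable satisfying

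$$
\mathbb E\,\mathrm{He}_j(Z')=-\kappa\theta^j,\qquad1\le j\le J. \tag{17}
$$

Since $\mathbb E(y+ig)^j=\mathrm{He}_j(y)$, we have $c_1=\dots=c_J=0$. If $m/n^{J+1}\to0$, then (16) and Lemma 3 give

$$
q^*\ge(1-o(1))\,2\theta^2m\tau/n . \tag{18}
$$

For any fixed $J$, (17) can be solved when $\theta$ is small. At $\theta=0$ it is solved by Gauss–Hermite quadrature with $J+1$ nodes, whose weights are positive. The weights on these nodes depend continuously on the prescribed moments, so they remain positive for small $\theta$. Choosing $J>1/c$ gives $\liminf q^*/\Delta>0$.

If $n/m^{1/4}\to\infty$, take $J=3$. Then (17) prescribes a mean, a third moment, and the variance $1-\kappa\theta^2/\epsilon'$. A two-point distribution can have any mean, any positive variance, and any third moment. Thus every $\theta^2<\epsilon'/\kappa$ is admissible. Letting $\theta^2\uparrow\epsilon'/\kappa$, $\epsilon'\uparrow\epsilon$, and $\beta'\downarrow\beta$ in (18) gives

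$$
\liminf\frac{q^*}\Delta\ge\frac\epsilon{1-\epsilon}\log\frac{1-\alpha}\beta=\frac\epsilon{1-\epsilon}V. \qquad∎
$$

## Appendix C: Proof of Theorem 4

Put $h\triangleq\sqrt{2/(mn(n-1))}$, so that $mnh=\sqrt{2mn/(n-1)}$.

### C.1 Converse

Fix $\epsilon'\in(0,\epsilon)$ and $0<\lambda<z_\alpha+z_\beta$. Put $\kappa=(1-\epsilon')/\epsilon'$ and $\delta^2=\lambda h/\kappa$. With $x_0$ from (R2), let

$$
v=I(x_0)^{-1}e_1/\sigma(x_0),\qquad x_\pm=x_0\pm\delta v.
$$

The score $\psi$ in direction $v$ has variance one, and $x_+^{(1)}-x_-^{(1)}=2\delta\sigma(x_0)$. By (R2),

$$
g\triangleq f(\cdot\mid x_\pm)/f(\cdot\mid x_0)-1=\pm\delta\psi+o(\delta)\quad\text{in }L^4.
$$

Let $\tilde g$ be $g1\{|g|\le1/(2\kappa)\}$ minus its mean under $f(\cdot\mid x_0)$. Compromise each sensor independently with probability $\epsilon'$, and give it the density $(1-\kappa\tilde g)f(\cdot\mid x_0)$. Abandon the attack if the budget is exceeded.

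Let $\mathsf e_j(g)$ be the $j$th elementary symmetric polynomial in the $n$ values of $g$ on a record. Ignoring abandonment, the likelihood ratio of a record is

$$
\Lambda_\pm=1+\sum_{j=1}^n\big[(1-\epsilon')\,\mathsf e_j(g)+\epsilon'(-\kappa)^j\,\mathsf e_j(\tilde g)\big].
$$

The terms are orthogonal, and they behave as follows.

- The term $j=1$ is $(1-\epsilon')\mathsf e_1(g-\tilde g)$. Its squared norm is at most $4\kappa^2n\,\mathbb E[g^41\{|g|>1/(2\kappa)\}]=o(n\delta^4)=o(1/m)$.
- The term $j=2$ is $\kappa\delta^2\mathsf e_2(\psi)=\lambda\chi/\sqrt m$, up to $o(m^{-1/2})$ in $L^2$. Here $\chi=\mathsf e_2(\psi)/\binom n2^{1/2}$ has variance one and bounded fourth moment.
- The remaining terms have total squared norm $O((n\delta^2)^3)=O(m^{-3/2})$.

Lemma 3 with $\tau=0$ gives $q^*_{\rm ind}\ge(1-o(1))\,mn\delta^2=(1-o(1))\,\lambda mnh/\kappa$. Let $\epsilon'\uparrow\epsilon$ and $\lambda\uparrow z_\alpha+z_\beta$.

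### C.2 Achievability

**Quantization.** Fix $\eta'>0$. For a finite partition of $\mathcal Y$ into cells of positive probability, let $P_x$ be the vector of cell probabilities. It is continuously differentiable in $x$. Its Fisher information $\tilde I(x)$ is the covariance of the conditional expectation of the score given the cell. Thus $\tilde I$ is continuous in $x$ and increases under refinement.

At each $x$, approximating the score by a simple function gives a partition with $\tilde I\succeq I/(1+\eta')$ near $x$. By compactness, one common refinement works on all of $\mathcal X$.

The derivative $\dot P_x$ is then injective, so $\|P_x-P_{x'}\|\ge c_0\|x-x'\|$ for all sufficiently close pairs and some $c_0>0$. The other pairs lie in a compact set, and finitely many further cells separate them. After refining again and decreasing $c_0$, the inequality holds for all pairs.

Define

$$
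a(x)\triangleq\operatorname{diag}(P_x)^{-1}\dot P_x\tilde I(x)^{-1}e_1,\qquad\tilde\sigma^2(x)\triangleq[\tilde I(x)^{-1}]_{11}\le(1+\eta')\sigma^2(x).
$$

Then $a(x)^\top\dot P_x=e_1^\top$. Viewed as a function of the cell, $a(x)$ has variance $\tilde\sigma^2(x)$ under $P_x$.

**The rule.** Let $T_{rl}$ be the indicator vector of the cell reported by sensor $l$ at time $r$, and let $\bar T$ be the average of all these vectors. Let $\tilde x$ minimize $\|\bar T-P_{\tilde x}\|$ over $\mathcal X$. Set

$$
\hat X\triangleq\tilde x^{(1)}+a(\tilde x)^\top(\bar T-P_{\tilde x}),\qquad
\hat M\triangleq\frac1{mn(n-1)}\sum_l\sum_{r\ne s}T_{rl}T_{sl}^\top-\bar T\bar T^\top .
$$

Fix a large constant $C_0$. Raise an alarm unless

$$
\operatorname{tr}\hat M\le C_0h\qquad\text{and}\qquad a(\tilde x)^\top\hat Ma(\tilde x)\le z_\alpha h\,\tilde\sigma^2(\tilde x).
$$

**Analysis.** Since $\|\tilde x-x\|\le2\|\bar T-P_x\|/c_0$, Taylor expansion gives, uniformly in $x$,

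$$
\hat X-x^{(1)}=a(x)^\top(\bar T-P_x)+o(\|\bar T-P_x\|). \tag{19}
$$

The remainder is also bounded by $C\|\bar T-P_x\|$ in all cases.

Consider a sequence of pure independent attacks and events $E\subseteq\mathcal N$. Let $\pi_l$ be the cell distribution of sensor $l$, and let $\bar\pi$ be the average of the $\pi_l$. Put $d_l=\pi_l-\bar\pi$, $M=\frac1m\sum_ld_ld_l^\top$, and $\omega=\operatorname{tr}M/h$. Since $\pi_l=P_x$ outside $S$, (7) gives, for every vector $a$,

$$
\big(a^\top(\bar\pi-P_x)\big)^2\le\frac K{m-K}\,a^\top Ma. \tag{20}
$$

Write $\xi_{rl}=T_{rl}-\pi_l$, with sensor averages $\bar\xi_l$ and overall average $\bar\xi$. Then

$$
\hat M-M=\frac1{mn(n-1)}\sum_l\sum_{r\ne s}\xi_{rl}\xi_{sl}^\top+\frac1m\sum_l(d_l\bar\xi_l^\top+\bar\xi_ld_l^\top)-\bar\xi\bar\xi^\top . \tag{21}
$$

The three terms have mean squared norms $O(h^2)$, $O(h^2\omega/\sqrt m)$, and $O(h^2/m)$, respectively. Also $\mathbb E\|\bar\xi\|^2=O(h/\sqrt m)$.

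If $\omega\to\infty$, the trace test and Chebyshev's inequality give $\mathbb P(\mathcal N)\le C(1+\omega/\sqrt m)/\omega^2\to0$. By (19) and (20),

$$
\mathbb E[\mathsf C1_E]/(mnh)\le C\omega\,\mathbb P(\mathcal N)+o(1)\to0 .
$$

If $\omega$ is bounded, then $\frac1m\sum_l\|\pi_l-P_x\|^2\to0$, $\tilde x-x\to0$ in probability, and $\hat M=O_P(h)$. Put $a=a(x)$, and pass to a subsequence along which $a^\top Ma/(h\tilde\sigma^2(x))\to\lambda$.

The quadratic form at $a$ of the first term of (21) is a sum of $m$ independent centered variables. Its variance is $(1+o(1))h^2\tilde\sigma^4(x)$, and each summand has fourth moment $O(h^4/m^2)$. By Lyapunov's theorem, $a(\tilde x)^\top\hat Ma(\tilde x)/(h\tilde\sigma^2(\tilde x))$ converges in law to $N(\lambda,1)$. Hence

$$
\limsup\mathbb P(E)\le\Phi(z_\alpha-\lambda).
$$

By (19) and (20),

$$
\frac{m-K}{K\,mnh}\,\mathbb E[\mathsf C1_E]\le(1+\eta')\,\lambda\,\mathbb P(E)+o(1).
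$$

Apply Lemma 1 with $A=1$, $B=\tau=0$, and $\lambda$ in place of $\omega$. Averaging over pure attacks, as in Step 2 of Appendix A, gives

$$
q\le(1+\eta'+o(1))\,\frac K{m-K}\,mnh\,(z_\alpha+z_\beta).
$$

Without an attack we have $M=0$, so $\mathsf P_{\sf fa}\le\alpha+C/C_0^2+o(1)$. To finish, run the rule at a level $\alpha'<\alpha$ with $C_0$ large enough, and then let $\alpha'\uparrow\alpha$ and $\eta'\downarrow0$. ∎
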